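# The Cost of Finite Batteries in Geographical Load Balancing: A Constant-Factor Law for All Network Topologies

Claude

*Autonomous unpublished manuscript*

**Abstract**—Online load balancing schemes come with upper bounds on the cost of having finite batteries, but the order of the optimal cost has been known only in special cases. This paper determines it for single-commodity networks of any size and topology, with lossless batteries of any capacities, and links that have quadratic costs but no hard rate limits. The net input is a zero-mean stationary process. Its linear functionals must have comparable second and $q$th moments, and its spectral density may grow with frequency at most like a power $\gamma\in[0,1)$, where $q(1-\gamma)>4$. These conditions allow arbitrary spatial covariance and long memory. We prove that if a noncausal linear filter meets the battery limits in mean square, then a causal policy meets the *same* limits with probability one. The root-mean-square flow on every link grows by at most a constant factor, which depends only on the parameters of the two input conditions. Hence the optimal online cost, the clairvoyant cost, and the value of an explicit concave program agree up to a factor independent of the network. The proof rests on a Lipschitz linearization of the dual prices. It does not provide an efficient policy, and the constant is large.

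**Index Terms**—Data center, energy storage, geographical load balancing, price of causality, stochastic control, duality

## 1 Introduction

A data center (DC) powered by renewables can handle an imbalance by using its battery, by shifting load to another site, or by paying a generator. A planner needs to know the least average cost that given batteries allow, and how much of that cost is due to not knowing the future. Both questions concern a dynamic program with one state variable per battery.

The case of a *single* site is well understood. Lyapunov optimization loses $\mathcal O(1/b)$ with a battery of size $b$ [2]. Under strictly convex costs the natural scale is $1/b^2$, as in the power–delay tradeoff of [3]. For Brownian input and quadratic cost, the causal and clairvoyant optima are both constant multiples of $1/b^2$ [4].

Less is known for *networks*. The DGLB algorithm of Chen, Marques and Giannakis [1] replaces the battery limits by long-term averages, and restores feasibility through its stepsize. Its guarantee under Markovian states is of order $1/b$ and is governed by the least favorable battery. Related additive bounds appear in [5], [6]. The marginal value of networked storage is bounded through the variation of nodal prices in [7]. A worst-case price of causality is defined in [8] and computed in special cases.

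The closest work is that of Kanoria, Montanari, Tse and Zhang [9]. They replace hard limits by variance penalties and clip the resulting linear controller. Their criterion is lost energy and line overload, and they study its optimality on one- and two-dimensional grids with i.i.d. inputs, neglecting logarithmic factors. A sharper result is known in one geometry. Shor's matching theorem [10], [11] bounds every displacement in one coordinate of the unit square, while keeping the average displacement in the other at its optimal order. See also [12] for dynamic matching on the line.

The present paper shows that the variance relaxation is tight up to a constant on *every* topology. To our knowledge, no such characterization was available for heterogeneous networks, even with i.i.d. Gaussian inputs. Under the input conditions (as1)–(as2) of Section 2, the contributions are as follows.

- C1) We characterize, up to a constant factor, the achievable combinations of battery capacities and root-mean-square (RMS) link flows. The guarantee holds on all links simultaneously, and no battery is enlarged (Theorem 1).
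- C2) We give a spectral formula for the optimal quadratic cost, valid up to a constant factor. Perfect forecasts are therefore worth at most a constant factor. The same holds for the excess cost due to finite storage under smooth, strongly convex, state-dependent costs (Corollary 1).
- C3) We evaluate the formula on symmetric networks with Gaussian inputs of any Hurst exponent. We also show that the relaxation can fail if $q<4$, if $\gamma>1$, or if the network is replaced by a general linear system (Section 6).

The model differs from that of [1]. Workload converts linearly into energy, there is one commodity, and links carry signed flows without hard rate limits. The input law is known and control is centralized. The results describe the best policy, but do not compute it efficiently.

Several ingredients come from harmonic analysis. Obtaining bounded solutions of a divergence equation by duality follows Bourgain and Brezis [13]. Truncating an $L^1$-bounded process by height, and bounding the squared increments of the truncation, follows Gundy [14] and Burkholder [15]; see [16] for the stability of such decompositions. The splitting into timescales is of Littlewood–Paley type [17], and (as1) is Rudin's $\Lambda(q)$ condition [18]. The new step is Proposition 3. It converts an arbitrary price process into linear ones through *Lipschitz* maps, which can therefore be applied at all nodes at once.

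*Paper Outline.* Section 2 gives the model. Section 3 develops the relaxation and its dual, and Section 4 linearizes the prices. The main theorem is in Section 5. Section 6 contains case studies, and Section 7 concludes.

## 2 Modeling Preliminaries

### 2.1 Network and Storage Model

Consider a connected graph with nodes $0,1,\dots,N$ and a finite set of oriented links. Node $0$ represents generators and markets, and has no balance constraint. The other nodes are DCs, batteries or mapping nodes.

For a signed flow $f$, let $(\operatorname{div}f)_i$ be the outflow from node $i$ minus its inflow. For nodal prices $p$ and a link $e=(i,j)$, let $\nabla_ep:=p_i-p_j$, always with $p_0:=0$. Then $\sum_ip_i(\operatorname{div}f)_i=\sum_ef_e\nabla_ep$.

Node $i\ge1$ has a battery of capacity $2b_i\ge0$, whose level $Y_{i,t}$ is measured from half charge. With $\xi_{i,t}$ denoting the net input in slot $t$, a *schedule* is a random sequence $\{Y_t,f_t\}_{t\ge1}$ that almost surely satisfies

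$$Y_{i,t}=Y_{i,t-1}+\xi_{i,t}-(\operatorname{div}f_t)_i,\qquad |Y_{i,t}|\le b_i,\qquad\forall i\ge1,\ t\ge 1.\tag{1}$$

The initial level $Y_0$ is arbitrary within the limits. A general schedule may depend on the entire future, and is called *clairvoyant*. A schedule is *causal* if $(Y_t,f_t)$ is determined by the observations up to slot $t$, which include $\xi_1,\dots,\xi_t$.

### 2.2 Input Model

The process $\{\xi_t\}_{t\in\mathbb Z}$ is strictly stationary, square integrable and of mean zero. It has an $N\times N$ spectral density $\Sigma(\omega)$, normalized so that $\mathbb E[\xi_0\xi_0^\top]=\frac1{2\pi}\int_{-\pi}^\pi\Sigma(\omega)d\omega$.

Write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the $L^2$ norm and inner product. Let $\mathcal H$ be the closed linear span of all the $\xi_{i,t}$. We fix $\kappa,M\ge1$, $\gamma\in[0,1)$ and $q<\infty$ with $q(1-\gamma)>4$, and assume the following.

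*(as1) $\|X\|_q\le\kappa\|X\|$ for every $X\in\mathcal H$.*

*(as2) $\Sigma(\omega)\preceq Ms^\gamma\,\Sigma(\omega/s)$ for every $s\ge1$ and almost every $\omega\in[-\pi,\pi]$.*

Gaussian inputs satisfy (as1) with $\kappa=\sqrt{q-1}$. More generally, for $q\ge2$, martingale differences $X_j$ obey [19]

$$\Big\|\sum_jX_j\Big\|_q^2\le(q-1)\sum_j\|X_j\|_q^2.\tag{2}$$

Thus any linear filter of independent centered variables $\varepsilon_j$ with $\|\varepsilon_j\|_q\le\kappa_0\|\varepsilon_j\|$ satisfies (as1) with $\kappa=\kappa_0\sqrt{q-1}$.

Condition (as2) holds with $M=1$ and $\gamma=0$ whenever $\Sigma(\omega)=\sum_jg_j(|\omega|)\Sigma_j$, where the $g_j\ge0$ are nonincreasing and the $\Sigma_j$ are arbitrary covariance matrices. This includes white noise, positively correlated first-order autoregressions, and fractionally integrated noise with long memory. In these examples, none of the constants depends on $N$.

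### 2.3 Operation Costs

Given weights $r_e>0$, let $J^{\rm on}(b)$ and $J^{\rm off}(b)$ be the infima of

$$\limsup_{T\to\infty}\frac1T\sum_{t=1}^T\sum_er_e\,\mathbb E[f_{e,t}^2]$$

over causal and clairvoyant schedules, respectively.

These quantities also govern models with random prices. Let $s_t$ be an observed stationary state, and let $x(s_t)$ be the square-integrable vector of renewables minus demand. Batteries evolve as in (1), with $x(s_t)$ and a total flow $F_t$ in place of $\xi_t$ and $f_t$. Link $e$ has a cost $c_e(F;s)$ such that, for some $\chi\ge1$ and all $F,f,s$,

$$r_ef^2\le c_e(F+f;s)-c_e(F;s)-c_e'(F;s)f\le\chi r_ef^2.\tag{3}$$

Let $\Psi^{\rm on}(b)$ and $\Psi^{\rm off}(b)$ be the optimal long-run costs.

As in [1, Sec. 3.1], the benchmark is a stationary flow $F^*(s)$ that is optimal when the installed batteries need only balance on average. Specifically, suppose that $F^*$ is square integrable, has integrable cost with mean $\tilde\Psi$, and satisfies the optimality conditions of that problem:

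- The imbalance $\xi_t:=x(s_t)-\operatorname{div}F^*(s_t)$ has mean zero, and vanishes at nodes with $b_i=0$.
- We have $c_e'(F_e^*(s);s)=\nabla_e\lambda(s)$ for square-integrable multipliers $\lambda_i(s)$, which do not depend on $s$ at nodes with $b_i>0$.

**Proposition 1.** *In this setting, $J^{\rm on}(b)\le\Psi^{\rm on}(b)-\tilde\Psi\le\chi J^{\rm on}(b)$, and likewise for the clairvoyant costs.*

*Proof.* See Appendix A. □

## 3 Stochastic Load Balancing

We keep track of each link separately. Let $\mathcal C^{\rm on}$ be the set of pairs $(b,a)$ of nonnegative vectors for which some causal schedule satisfies

$$\limsup_{T\to\infty}\frac1T\sum_{t=1}^T\mathbb E[f_{e,t}^2]\le a_e^2,\qquad\forall e.$$

Define $\mathcal C^{\rm off}$ in the same way for clairvoyant schedules.

Let $U$ be the time shift on functions of the input process, so that $U\xi_t=\xi_{t+1}$. It preserves distributions, commutes with pointwise operations, and is unitary on $L^2$ and on $\mathcal H$.

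### 3.1 Problem Relaxation

Let $\mathcal C^{\rm rel}$ be the set of $(b,a)$ for which there are $y_i,v_e\in\mathcal H$ with

$$(I-U^{-1})y+\operatorname{div}v=\xi_0,\qquad\|y_i\|\le b_i,\qquad\|v_e\|\le a_e.\tag{4}$$

Here the battery levels $U^ty$ and the flows $U^tv$ are noncausal linear filters of the input, and the battery limits hold only in mean square. Put

$$J^{\rm rel}(b):=\min\Big\{\sum_er_ea_e^2:\ (b,a)\in\mathcal C^{\rm rel}\Big\}.$$

The value is finite, because the input can be routed to node $0$ along a spanning tree. It is attained by weak compactness.

**Lemma 1.** *It holds that $\mathcal C^{\rm off}\subseteq\mathcal C^{\rm rel}$ and $J^{\rm rel}(b)\le J^{\rm off}(b)$.*

*Proof.* See Appendix B. □

Let $L\succ0$ be the $N\times N$ grounded Laplacian, defined by $p^\top Lp=\sum_e(\nabla_ep)^2/r_e$. The relaxed cost is the value of a concave program in $N$ variables.

**Proposition 2.** *With $D_\mu:=\operatorname{diag}(\mu_1,\dots,\mu_N)$,*

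$$J^{\rm rel}(b)=\sup_{\mu>0}\left\{\frac1{2\pi}\int_{-\pi}^{\pi}\operatorname{tr}\Big[\Sigma(\omega)\big(L+|1-e^{\mathrm i\omega}|^2D_\mu^{-1}\big)^{-1}\Big]d\omega-\sum_i\mu_ib_i^2\right\},\tag{5}$$

*and the expression in braces is concave in $\mu$.*

*Proof.* See Appendix C. □

Condition (as2) allows the relaxed problem to trade storage for flow at a polynomial rate.

**Lemma 2.** *If $(b,a)\in\mathcal C^{\rm rel}$ and $s\ge1$, then*

$$\Big(\tfrac\pi2\sqrt M\,s^{(\gamma-1)/2}\,b,\ \ \sqrt M\,s^{(\gamma+1)/2}\,a\Big)\in\mathcal C^{\rm rel}.$$

*Proof.* The spectral representation [20] identifies $\mathcal H$ with the row-vector functions $h(\omega)$ such that $h(-\omega)=\overline{h(\omega)}$ and $\|h\|^2=\frac1{2\pi}\int h\Sigma h^*d\omega<\infty$. The shift becomes multiplication by $e^{\mathrm i\omega}$, and $\xi_{i,0}$ becomes the constant $i$th unit vector. By (as2) and a change of variable,

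$$\|h(\cdot/s)\|^2\le Ms^{\gamma+1}\|h\|^2.\tag{6}$$

Given a solution of (4), define

$$v^s(\omega):=v(\omega/s),\qquad y^s(\omega):=\frac{1-e^{-\mathrm i\omega/s}}{1-e^{-\mathrm i\omega}}\,y(\omega/s).$$

The residual of $(y^s,v^s)$ in the balance equation is the dilation of the residual of $(y,v)$, so it has norm zero by (6). The fraction has modulus at most $\pi/(2s)$ on $[-\pi,\pi]$. The norm bounds now follow from (6). □

### 3.2 Dual Characterization

Let $\mathcal F_0:=\sigma(\xi_t,\,t\le0)$ and $\mathcal A:=L^2(\mathcal F_0)$. Let $\mathcal H_0\subseteq\mathcal A$ be the closed linear span of the $\xi_{i,t}$ with $t\le0$, and let $\Pi$ be the orthogonal projection onto $\mathcal H_0$. Define the best and the best linear one-step forecasts by

$$PX:=\mathbb E[UX\mid\mathcal F_0]\quad(X\in\mathcal A),\qquad Sh:=\Pi Uh\quad(h\in\mathcal H_0).$$

Both $\mathcal A$ and $\mathcal H_0$ are invariant under $U^{-1}$, and $P$ and $S$ are the adjoints of its restrictions. Hence, for every real polynomial $G$ and every $X\in\mathcal A$,

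$$G(P)X=\mathbb E[G(U)X\mid\mathcal F_0],\qquad G(S)\Pi X=\Pi G(U)X=\Pi G(P)X.\tag{7}$$

**Lemma 3.** *Suppose that every $p\in\mathcal A^N$ satisfies*

$$\sum_i\langle p_i,\xi_{i,0}\rangle\le\sum_ib_i\|(I-P)p_i\|_1+\sum_ea_e\|\nabla_ep\|.\tag{8}$$

*Then there are $Y_i,f_e\in\mathcal A$ with*

$$(I-U^{-1})Y+\operatorname{div}f=\xi_0,\qquad|Y_i|\le b_i\ \text{a.s.},\qquad\|f_e\|\le a_e,\tag{9}$$

*and $(b,a)\in\mathcal C^{\rm on}$.*

*Proof.* Let $(Y,f)$ range over the pairs that obey the bounds in (9). The vectors $(I-U^{-1})Y+\operatorname{div}f$ form a convex, weakly compact subset of $\mathcal A^N$. Since $\langle p_i,(I-U^{-1})Y_i\rangle=\langle(I-P)p_i,Y_i\rangle$, its support function is the right side of (8). By the separation theorem, it contains $\xi_0$.

Let $\mathbb E_t$ denote conditional expectation given $\xi_{-t+1},\dots,\xi_0$. For $t\ge1$, take $Y_t:=U^t\mathbb E_tY$ and the tentative flow $U^t\mathbb E_tf$. These depend only on $\xi_1,\dots,\xi_t$, and obey the bounds in (9). For $t\ge2$, their balance error is

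$$U^t\big(\mathbb E_tY-U^{-1}\mathbb E_{t-1}Y+\operatorname{div}\mathbb E_tf-\xi_0\big).$$

It tends to zero in $L^2$ by martingale convergence. In each slot, cancel the error by a flow along a fixed spanning tree rooted at node $0$. The resulting schedule is causal and has $\|f_{e,t}\|\le a_e+o(1)$. □

The relaxation supplies a similar inequality, but only for linear prices.

**Lemma 4.** *If $(b,a)\in\mathcal C^{\rm rel}$, then every $g\in\mathcal H_0^N$ satisfies*

$$\sum_i\langle g_i,\xi_{i,0}\rangle\le\sqrt2\sum_ib_i\|(I-S)g_i\|+\sqrt2\sum_ea_e\|\nabla_eg\|.\tag{10}$$

*Proof.* Let $\mathcal I:=\mathcal H_0\ominus U^{-1}\mathcal H_0$. The spaces $U^j\mathcal I$, $j\in\mathbb Z$, are mutually orthogonal, and those with $j\ge1$ are orthogonal to $\mathcal H_0$. By the Wold decomposition, each $h\in\mathcal H_0$ is an orthogonal sum

$$h=h_\infty+\sum_{j\ge0}U^{-j}k_j,\qquad k_j\in\mathcal I,\quad h_\infty\in\bigcap_{j\ge0}U^{-j}\mathcal H_0.$$

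Reflect its past into the future by setting $\tilde h:=h+\sum_{j\ge0}U^{j+1}k_j$. This map is linear, $\Pi\tilde h=h$, and $\|\tilde h\|\le\sqrt2\|h\|$. Since $Sh=Uh-Uk_0$, we have

$$(I-S)h=(I-U)h_\infty+\sum_{j\ge0}U^{-j}(k_j-k_{j+1}),$$

$$(I-U)\tilde h=(I-S)h+\sum_{j\ge0}U^{j+2}(k_{j+1}-k_j).$$

Therefore $\|(I-U)\tilde h\|\le\sqrt2\|(I-S)h\|$. Pairing (4) with $\tilde g$ gives

$$\sum_i\langle g_i,\xi_{i,0}\rangle=\sum_i\langle\tilde g_i,\xi_{i,0}\rangle=\sum_i\langle(I-U)\tilde g_i,y_i\rangle+\sum_e\langle\nabla_e\tilde g,v_e\rangle.$$

The Cauchy–Schwarz inequality yields (10). □

The main difficulty is to pass from (10) to (8). A hard battery limit pays for the drift of the price in $L^1$, whereas a variance limit pays in $L^2$. The choice $g_i=\Pi p_i$ fails because $\Pi$ need not be bounded from $L^1$ to $L^2$. It is unbounded even for one Gaussian variable.

## 4 Linearization of the Prices

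We split a price by timescale, and then by how rarely each magnitude of its drift occurs. The rare pieces have small linear parts. This section does not involve the graph.

### 4.1 Decomposition Across Timescales

For $n\ge0$, define

$$\tau_n:=2^n,\qquad A_n(z):=\frac1{\tau_n}\sum_{j=0}^{\tau_n-1}z^j,\qquad B_n(z):=\frac{1+z^{\tau_n}}2.$$

Then $A_0=1$, $A_{n+1}=A_nB_n$, and $\tau_nA_n(z)(1-z)=1-z^{\tau_n}$. Let $\varphi(u):=4u^3-3u^4$.

**Lemma 5.** *There are real polynomials $C_n$ such that, for every $k\ge1$,*

$$\sum_{n<k}C_n(z)A_n(z)^2(1-z^{\tau_n})=1-\varphi(A_k(z)).\tag{11}$$

*Moreover, for $|z|=1$,*

$$\sum_n\tau_n^2|A_n(z)^2(1-z)|^2\le11,\qquad\sum_n|C_n(z)|^2\le400.$$

*Proof.* Put $\beta_u:=B_n+u(1-B_n)$ and

$$C_n:=6A_n\int_0^1\beta_u^2(1-A_n\beta_u)\,du.$$

Since $\varphi'(u)=12u^2(1-u)$, integrating the derivative of $u\mapsto\varphi(A_n\beta_u)$ gives

$$\varphi(A_n)-\varphi(A_{n+1})=C_nA_n^2(1-z^{\tau_n}).$$

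This telescopes to (11).

For $|z|=1$, let $x_n:=\tau_n|1-z|$. Then $|A_n|\le\min\{1,2/x_n\}$ and $|\beta_u|\le1$. Also, $|1-A_n|$ and $|1-\beta_u|$ are at most $x_n/2$, so $|1-A_n\beta_u|\le\min\{x_n,2\}$. Hence both $\tau_n|A_n^2(1-z)|$ and $|C_n|/6$ are at most $\min\{x_n,4/x_n\}$. As $x_{n+1}=2x_n$, the squares of these minima sum to at most $32/3$. □

For $p\in\mathcal A$, define its drift at timescale $\tau_n$ by

$$m_n(p):=A_n(P)^2(I-P)p.$$

Lemma 5, the spectral theorem for $U$, and (7) give

$$\sum_n\tau_n^2\|m_n(p)\|^2\le11\|p\|^2,\tag{12}$$

$$\Big\|\sum_nC_n(S)h_n\Big\|\le20\Big(\sum_n\|h_n\|^2\Big)^{1/2},\qquad h_n\in\mathcal H_0.\tag{13}$$

The series in (13) converges whenever the right side is finite.

### 4.2 Decomposition Across Magnitudes

For $X\in L^2$ and $l\ge0$, define the threshold

$$\theta_l(X):=\sup\big\{\mathbb E[|X|Z]:\ 0\le Z\le2^l,\ \mathbb E[Z]=1\big\},$$

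and set $\theta_{-1}:=0$. This is a conditional value-at-risk of $|X|$ [21]. It is nondecreasing in $l$ and at most $2^l\|X\|_1$. Unlike a quantile, it is Lipschitz in $X$. Define the excess and the $l$th layer of $X$ by

$$R_l(X):=\operatorname{sign}(X)\,\big[|X|-\theta_l(X)\big]^+,\qquad Q_l(X):=R_{l-1}(X)-R_l(X).$$

Thus $\sum_{l=0}^kQ_l(X)=X-R_k(X)$. Finally, put

$$\delta_l:=2\kappa\,2^{-l(1/2-1/q)}.$$

**Lemma 6.** *For $X,X'\in L^2$ and $l\ge0$, the following hold.*

*a) $\Pr[R_l(X)\ne0]\le2^{-l}$ and $\Pr[Q_l(X)\ne0]\le2^{1-l}$.*

*b) $\|Q_l(X)-Q_l(X')\|\le5\|X-X'\|$.*

*c) If $\Pr[X\ne0]\le2^{2-l}$, then $\|\Pi X\|\le\delta_l\|X\|$.*

*Proof.* a) Suppose that $E:=\{|X|>\theta_l(X)\}$ had probability above $2^{-l}$. Then $Z=\mathbf 1_E/\Pr[E]$ would be admissible, and would give $\mathbb E[|X|Z]>\theta_l(X)$, a contradiction. The second claim follows because $Q_l(X)$ vanishes wherever $R_{l-1}(X)$ does.

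b) Every admissible $Z$ has $\|Z\|\le2^{l/2}$. Hence $\Delta:=|\theta_l(X)-\theta_l(X')|\le2^{l/2}\|X-X'\|$. With $E'$ defined from $X'$ as in a),

$$|R_l(X)-R_l(X')|\le|X-X'|+\Delta\,\mathbf 1_{E\cup E'}.$$

So $R_l$ is $(1+\sqrt2)$-Lipschitz, as is the identity $R_{-1}$. Finally, $2(1+\sqrt2)<5$.

c) By Hölder's inequality and (as1),

$$\|\Pi X\|^2=\langle X,\Pi X\rangle\le\|X\|\,\|\Pi X\|_q\,\Pr[X\ne0]^{1/2-1/q}\le\delta_l\|X\|\,\|\Pi X\|.\qquad\square$$

The next estimate sums over all timescales, yet involves only the $L^1$ norm of the drift.

**Lemma 7.** *For $p\in\mathcal A$ and $l\ge0$,*

$$\sum_n\big\|(I-U^{\tau_n})Q_l(m_n(p))\big\|^2\le8\cdot2^l\,\|(I-P)p\|_1^2.$$

*Proof.* Write $m_n=m_n(p)$, $w:=\|m_0\|_1$ and $\Lambda:=2^lw$. Let $\Phi$ be the convex function with $\Phi(0)=0$ and $\Phi'(x)=\max\{-\Lambda,\min\{x,\Lambda\}\}$. Then $0\le\Phi(x)\le\Lambda|x|$.

Like every convex function with a 1-Lipschitz derivative, $\Phi$ satisfies

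$$\Phi(x)\ge\Phi(u)+\Phi'(u)(x-u)+\tfrac12\big(\Phi'(x)-\Phi'(u)\big)^2.$$

Apply this at $x$ and at $x'$, with $u=(x+x')/2$, and average. The result is

$$\frac{\Phi(x)+\Phi(x')}2-\Phi\Big(\frac{x+x'}2\Big)\ge\frac18\big(\Phi'(x)-\Phi'(x')\big)^2.\tag{14}$$

We have $m_{n+1}=B_n(P)^2m_n$. By (7), Jensen's inequality and stationarity,

$$\mathbb E\Phi(m_{n+1})\le\mathbb E\Phi(B_n(P)m_n)\le\mathbb E\Phi\Big(\frac{m_n+U^{\tau_n}m_n}2\Big).$$

By (14), the right side is at most $\mathbb E\Phi(m_n)-\frac18\|(I-U^{\tau_n})\Phi'(m_n)\|^2$. Summing over $n$ gives

$$\sum_n\|(I-U^{\tau_n})\Phi'(m_n)\|^2\le8\,\mathbb E\Phi(m_0)\le8\cdot2^lw^2.\tag{15}$$

Since $P$ contracts $L^1$, we have $\theta_l(m_n)\le2^l\|m_n\|_1\le\Lambda$. Now $Q_l(m_n)=\psi_n(m_n)$, where $\psi_n$ is a deterministic, continuous, piecewise linear function. Its slope is the indicator of $\theta_{l-1}(m_n)<|x|<\theta_l(m_n)$, while the slope of $\Phi'$ is the indicator of $|x|<\Lambda$. Therefore $|\psi_n(x)-\psi_n(x')|\le|\Phi'(x)-\Phi'(x')|$ for all $x,x'$, and (15) gives the claim. □

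### 4.3 The Linearization Maps

**Proposition 3.** *There are maps $\Gamma_l:\mathcal A\to\mathcal H_0$, $l\ge0$, with $\Gamma_l(0)=0$, such that for all $p,p'\in\mathcal A$,*

$$\sum_{l\ge0}\Gamma_l(p)=\Pi p\quad\text{in }L^2,\tag{16a}$$

$$\|\Gamma_l(p)-\Gamma_l(p')\|\le332\,\delta_l\,\|p-p'\|,\tag{16b}$$

$$\|(I-S)\Gamma_l(p)\|\le57\,\delta_l\,2^{l/2}\,\|(I-P)p\|_1.\tag{16c}$$

*Proof.* Define

$$\Gamma_l(p):=\sum_n\tau_nC_n(S)A_n(S)\,\Pi\,Q_l(m_n(p)).$$

The series converges by (12) and (13), since $A_n(S)$ is a contraction and $|Q_l(X)|\le|X|$. Clearly $\Gamma_l(0)=0$.

To prove (16a), sum over $l\le k$ to obtain

$$\sum_{l\le k}\Gamma_l(p)=\sum_n\tau_nC_n(S)A_n(S)\Pi m_n(p)-\sum_n\tau_nC_n(S)A_n(S)\Pi R_k(m_n(p)).$$

By Lemma 6a, Lemma 6c, (12) and (13), the second series has norm at most $20\sqrt{11}\,\delta_k\|p\|$. This tends to zero as $k\to\infty$. By (7) and (11), the first series summed over $n<j$ equals $\Pi p-\varphi(A_j(S))\Pi p$. Moreover,

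$$\|\varphi(A_j(S))\Pi p\|\le7\|A_j(U)\Pi p\|\to0.$$

The limit follows by dominated convergence, because $\Pi p\in\mathcal H$ has a spectral density and $A_j(e^{\mathrm i\omega})\to0$ for $\omega\ne0$. This proves (16a).

For (16b), the difference $Q_l(m_n(p))-Q_l(m_n(p'))$ is nonzero with probability at most $2^{2-l}$. By Lemma 6 and the linearity of $m_n$, its projection has norm at most $5\delta_l\|m_n(p-p')\|$. Applying (13) and then (12) gives the constant $20\cdot5\sqrt{11}<332$.

For (16c), use $\tau_nA_n(z)(1-z)=1-z^{\tau_n}$ and (7) to write

$$(I-S)\Gamma_l(p)=\sum_nC_n(S)\,\Pi\,(I-U^{\tau_n})Q_l(m_n(p)).$$

Each variable $(I-U^{\tau_n})Q_l(m_n(p))$ is nonzero with probability at most $2^{2-l}$. Thus (13), Lemma 6c and Lemma 7 give (16c), with constant $20\sqrt8<57$. □

## 5 Performance Guarantees

Each layer of the price can now be tested against its own rescaling of the relaxed solution. Rarer layers are matched with faster filters, which use less storage and more flow. Define

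$$\nu:=\frac{1-\gamma}4-\frac1q>0,\qquad K:=\left(\frac{1000\,\kappa\sqrt M}{1-2^{-\nu}}\right)^{2/(1-\gamma)}.\tag{17}$$

**Theorem 1.** *In the model (1), under (as1)–(as2), we have $\mathcal C^{\rm on}\subseteq\mathcal C^{\rm off}\subseteq\mathcal C^{\rm rel}$ and*

$$(b,a)\in\mathcal C^{\rm rel}\quad\Longrightarrow\quad(b,Ka)\in\mathcal C^{\rm on}.$$

*The constant $K$ depends only on $\kappa$, $q$, $M$ and $\gamma$.*

*Proof.* The first inclusion is immediate, and the second is Lemma 1. Let $(b,a)\in\mathcal C^{\rm rel}$ and $p\in\mathcal A^N$, and put

$$W:=\sum_ib_i\|(I-P)p_i\|_1,\qquad V:=\sum_ea_e\|\nabla_ep\|.$$

For $l\ge0$, let $g_i^l:=\Gamma_l(p_i)$. The same map is used at every node, and $\Gamma_l(0)=0$. Hence (16b) gives

$$\|\nabla_eg^l\|\le332\,\delta_l\|\nabla_ep\|$$

on every link, including those at node $0$.

Apply Lemma 2 with $s_l:=K2^{l/2}$, then Lemma 4, and then (16c):

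$$\sum_i\langle g_i^l,\xi_{i,0}\rangle\le\sqrt{2M}\,\delta_l\Big(\tfrac{57\pi}2\,2^{l/2}s_l^{(\gamma-1)/2}\,W+332\,s_l^{(\gamma+1)/2}\,V\Big).$$

After substituting $\delta_l$ and $s_l$, both terms decay at the same rate:

$$\sum_i\langle g_i^l,\xi_{i,0}\rangle\le\kappa\sqrt M\,2^{-\nu l}\Big(254\,K^{(\gamma-1)/2}\,W+940\,K^{(\gamma+1)/2}\,V\Big).$$

By (17), $1000\,\kappa\sqrt M\sum_l2^{-\nu l}=K^{(1-\gamma)/2}$. Since $\xi_{i,0}\in\mathcal H_0$, summing over $l$ and using (16a) yields

$$\sum_i\langle p_i,\xi_{i,0}\rangle=\sum_i\langle\Pi p_i,\xi_{i,0}\rangle\le W+KV.$$

This is (8) for the pair $(b,Ka)$, and Lemma 3 completes the proof. □

**Corollary 1.** *Under (as1)–(as2), for all capacities $b$ and weights $r$, the value (5) satisfies*

$$J^{\rm rel}(b)\le J^{\rm off}(b)\le J^{\rm on}(b)\le K^2J^{\rm rel}(b).$$

*If the imbalance $\xi$ of Proposition 1 satisfies (as1)–(as2), then*

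$$J^{\rm rel}(b)\le\Psi^{\rm off}(b)-\tilde\Psi\le\Psi^{\rm on}(b)-\tilde\Psi\le\chi K^2J^{\rm rel}(b).$$

*Proof.* Apply Theorem 1 to a minimizer in the definition of $J^{\rm rel}(b)$, and use Lemma 1 and Proposition 1. □

The corollary also applies to battery placement. Since $\mathcal C^{\rm rel}$ is convex, so is $J^{\rm rel}$. For a convex capital cost $G(b)\ge0$, minimizing $G+J^{\rm rel}$ is therefore a convex problem. Any solution minimizes $G+J^{\rm on}$ to within a factor $K^2$.

**Remark 1 (Markovian states).** Ergodic chains, as assumed in [1], can be handled without checking (as2), provided that the batteries are large enough. Let $\xi_t$ be a sum of zero-mean vector functions of independent finite chains that are stationary, irreducible and aperiodic. Their joint state $s_t$ is observed from slot $0$ on. Suppose that, in each chain, every possible pair of consecutive states has probability at least $\pi_0$. Put

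$$\eta_t:=\sum_{j\ge1}\mathbb E[\xi_{t+j}\mid s_t],\qquad\xi'_t:=\xi_t+\eta_t-\eta_{t-1}.$$

Then $\xi'$ is a sum of independent martingale difference sequences, each a function of consecutive states of one chain. By (2), it satisfies (as1)–(as2) with $q=6$, $\kappa=\sqrt5\,\pi_0^{-1/3}$, $M=1$ and $\gamma=0$. Schedules for $\xi$ and $\xi'$ correspond through $Y'=Y+\eta$.

Suppose now that $b_i\ge2\|\eta_{i,0}\|_\infty$ for all $i$, and that $(b,a)\in\mathcal C^{\rm off}$ for $\xi$. Then $(3b/2,a)\in\mathcal C^{\rm rel}$ for $\xi'$. Lemma 2 with $s=25$ and Theorem 1 give $(b/2,5Ka)\in\mathcal C^{\rm on}$ for $\xi'$. Hence $(b,5Ka)\in\mathcal C^{\rm on}$ for $\xi$, where $K$ depends only on $\pi_0$.

**Remark 2 (Higher moments of the flows).** For Gaussian inputs, the RMS bound can be strengthened. Fix $k\ge2$ and let $\rho:=(k-1)^{-1/2}$. The Ornstein–Uhlenbeck operator $O_\rho$ commutes with $U$, preserves $\mathcal A$, contracts $L^\infty$, and multiplies $\xi_0$ by $\rho$. By hypercontractivity, $\|O_\rho X\|_k\le\|X\|$ [22].

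Given $(b,a)\in\mathcal C^{\rm rel}$, use Lemma 2 to reduce the capacities to $\rho b$. Then apply $\rho^{-1}O_\rho$ to the solution of (9) supplied by Theorem 1. The result is a stationary causal solution with

$$|Y_i|\le b_i,\qquad\|f_e\|_k\le K(3Mk)^{1/(1-\gamma)}a_e.$$

## 6 Case Studies

### 6.1 Case Study 1: Symmetric Networks With Correlated Inputs

Suppose that $L$ is invariant under a transitive group of permutations of $1,\dots,N$, and that all $b_i$ equal $b$. Let the inputs be independent Gaussian processes with a common spectral density, lying between $c_1\sigma^2|\omega|^{1-2H}$ and $c_2\sigma^2|\omega|^{1-2H}$. Here $c_1,c_2>0$, and $H\in(0,1)$ is the Hurst exponent. Put

$$\zeta:=\tfrac1N\operatorname{tr}(L^{-H}).$$

**Proposition 4.** *If $b^2\ge\sigma^2\zeta\,\lambda_{\max}(L)^H$, then*

$$\frac{J^{\rm on}(b)}N\asymp\frac{J^{\rm off}(b)}N\asymp(\sigma^2\zeta)^{1/H}\,b^{-2(1-H)/H},$$

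*with constants that depend only on $H$, $c_1$ and $c_2$.*

*Proof.* The assumptions hold with $\gamma=\max\{0,1-2H\}$, $M=c_2/c_1$ and $q=8/(1-\gamma)$. By Corollary 1, it suffices to evaluate (5). By concavity and symmetry, all $\mu_i$ can be taken equal to some $\mu$. Up to constants, an eigenvalue $\ell$ of $L$ contributes

$$\sigma^2\int_0^\pi\frac{\omega^{1-2H}}{\ell+\omega^2/\mu}\,d\omega=\sigma^2\ell^{-H}\mu^{1-H}\int_0^{\pi/\sqrt{\ell\mu}}\frac{u^{1-2H}}{1+u^2}\,du.$$

So the integral term of (5), divided by $N$, is at most $C\sigma^2\zeta\mu^{1-H}$ for every $\mu$. When $\mu\lambda_{\max}(L)\le1$, it is at least $c\sigma^2\zeta\mu^{1-H}$, where we may take $c\le1$.

Maximizing $C\sigma^2\zeta\mu^{1-H}-\mu b^2$ gives the upper bound. For the lower bound, take $\mu=(c\sigma^2\zeta/(2b^2))^{1/H}$. This satisfies $\mu\lambda_{\max}(L)\le1$ and gives a value of at least $\mu b^2$ per node. □

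In this regime the topology matters only through the single number $\zeta$. For white inputs, the cost per DC is of order $\sigma^4(\operatorname{tr}L^{-1/2}/N)^2/b^2$. For $H>2/3$, not even a clairvoyant schedule comes within $\mathcal O(1/b)$ of the unlimited-storage cost.

### 6.2 Case Study 2: Role of the Assumptions

**Proposition 5.** *The ratio $J^{\rm off}/J^{\rm rel}$ is unbounded over each of the following classes.*

*a) One node with i.i.d. input satisfying (as1) with $\kappa=7$ and a fixed $q\in[2,4)$.*

*b) One node with Gaussian input satisfying (as2) with $M=1$ and a fixed $\gamma>1$.*

*c) Gaussian input, i.i.d. over time, with $\operatorname{div}$ replaced by an arbitrary matrix.*

*Proof.* Take all $r_e=1$. For a white scalar input of variance $\sigma^2$, the filters

$$v=\frac1\tau\sum_{j=0}^{\tau-1}\xi_{-j},\qquad y=\sum_{j=0}^{\tau-1}\Big(1-\frac{j+1}\tau\Big)\xi_{-j}\tag{18}$$

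solve the balance equation in (4), with $\|v\|^2=\sigma^2/\tau$ and $\|y\|^2\le\sigma^2\tau$. With one node and one link, every schedule has $|f_t|\ge|\xi_t|-2b$.

a) Let $b\ge4$. Let $\xi_t$ be symmetric, with $|\xi_t|=3b$ with probability $b^{-q}$, and $|\xi_t|=1$ otherwise. Then $1\le\sigma^2\le10$ and $\|\xi_t\|_q\le4$, so (2) gives (as1). Taking $\tau=\lfloor b^2/10\rfloor$ gives $J^{\rm rel}=\mathcal O(b^{-2})$, whereas $J^{\rm off}\ge b^{2-q}$. Let $b\to\infty$.

b) Take $\Sigma(\omega)=|1-e^{\mathrm i\omega}|^\gamma$. The filter $y(\omega)=(1-e^{-\mathrm i\omega})^{-1}$ has a finite norm $b$, so $J^{\rm rel}(b)=0$. Since $\xi_t$ is unbounded, $J^{\rm off}(b)>0$.

c) Let all $b_i$ equal a positive integer $b$, and put $k=64b^2$. Let the rows of an $N\times k$ matrix $G$ form a $\frac12$-net of the unit sphere in $\mathbb R^k$. Replace $\operatorname{div}$ by $G$, and take $\xi_t=G\varepsilon_t$ with $\varepsilon_t$ standard Gaussian. Apply (18) to $\varepsilon$ with $\tau=b^2$, and use $Gy$ as the battery level. This gives $J^{\rm rel}\le k/b^2=64$.

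On the other hand, every schedule has $\max_i|(G(\varepsilon_t-f_t))_i|\le2b$. By the net property, $\varepsilon_t-f_t$ has Euclidean length at most $4b=\sqrt k/2$. Hence $J^{\rm off}\ge k/4$, which is unbounded. □

Part c) shows that Theorem 1 relies on the network structure. Each link couples just two prices, and it does so through their difference, which is what (16b) controls.

## 7 Conclusion

For single-commodity networks with lossless storage and no hard rate limits, and for inputs satisfying (as1)–(as2), causality and hard battery limits together cost only a constant factor over a noncausal linear relaxation. The factor does not depend on the topology, the number of sites or the capacities. The order of the optimal quadratic cost is thus given by the concave program (5). Open questions include the best constant, the boundary case $q(1-\gamma)=4$, and whether a polynomial-time distributed policy attains the same guarantee.

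## Appendix A: Proof of Proposition 1

Write $F_t=F^*(s_t)+f_t$. This is a bijection between schedules of the two models, and it preserves causality. By (3), if $f_t$ is not square integrable, then both costs are infinite. Otherwise, the cost in slot $t$ equals the cost of $F^*(s_t)$, plus a term between $\sum_er_ef_{e,t}^2$ and $\chi\sum_er_ef_{e,t}^2$, plus

$$\sum_ef_{e,t}\nabla_e\lambda(s_t)=\sum_i\lambda_i(s_t)\big(\xi_{i,t}-Y_{i,t}+Y_{i,t-1}\big).$$

The terms with $b_i=0$ vanish. In the others, $\lambda_i$ is constant, $\xi_{i,t}$ has mean zero, and the bounded levels telescope. Their expected time average therefore tends to zero. □

## Appendix B: Proof of Lemma 1

Take a schedule with finite average cost, and let $\Pi_{\mathcal H}$ be the orthogonal projection onto $\mathcal H$. Put

$$z_t:=U^{-t}\Pi_{\mathcal H}Y_t,\qquad y^T:=\frac1T\sum_{t=1}^Tz_t,\qquad v^T:=\frac1T\sum_{t=1}^TU^{-t}\Pi_{\mathcal H}f_t.$$

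Projecting, shifting and averaging (1) gives

$$(I-U^{-1})y^T+\operatorname{div}v^T-\xi_0=\frac1TU^{-1}(z_0-z_T)\to0.$$

Also, $\|y_i^T\|\le b_i$ and $\|v_e^T\|^2\le\frac1T\sum_t\mathbb E[f_{e,t}^2]$. A weak limit point of $(y^T,v^T)$ solves the balance equation in (4). Both claims follow from weak lower semicontinuity of the norm. □

## Appendix C: Proof of Proposition 2

As a function of $(b_1^2,\dots,b_N^2)$, the value $J^{\rm rel}$ is finite, convex and nonincreasing on the nonnegative orthant. It is lower semicontinuous by weak compactness. The Fenchel–Moreau theorem therefore gives

$$J^{\rm rel}(b)=\sup_{\mu\ge0}\Big\{\mathcal D(\mu)-\sum_i\mu_ib_i^2\Big\},$$

where $\mathcal D(\mu)$ is the infimum of $\sum_er_e\|v_e\|^2+\sum_i\mu_i\|y_i\|^2$ subject to the balance equation in (4). The function $\mathcal D$ is concave and nondecreasing, so the supremum can be restricted to $\mu>0$.

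For $\mu>0$, this is a weighted least-norm problem with a linear constraint in $\mathcal H^N$. Its value is

$$\mathcal D(\mu)=\Big\langle\xi_0,\ \big(L+(I-U^{-1})(I-U)D_\mu^{-1}\big)^{-1}\xi_0\Big\rangle.$$

The inverse exists because $L\succ0$. The spectral representation turns this expression into the integral in (5). □
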